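\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\nt}{\mathrm{nt}}
\newcommand{\iv}{\mathrm{iv}}

\title{Phase transition of the monotonicity assumption\\ when outcomes are modeled}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu (2021) showed that if a share $\eta$ of the population may be defiers, then the sign of the local average treatment effect (LATE) can be learned when the IV estimand satisfies $|\beta|\gg\eta$, but not when $|\beta|\ll\eta$. We study how far this boundary can be moved by restricting the outcome distribution of each compliance type. The instrument is strong and $n^{-1/2}\ll\eta\ll1$. The boundary is the order of $|\beta|$ above which a confidence set that is robust to defiers can reveal the sign at all data-generating processes without defiers.

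Suppose that each type has a log-polynomial density of fixed degree $p$, with parameters in a compact set. If the outcome takes at most $2p$ values, the boundary stays at $\eta$. Otherwise it is $\eta^{1-1/(2p)}n^{-1/(4p)}$. In particular, normal outcomes with unknown means and variances point identify LATE, yet their boundary is $\eta^{3/4}n^{-1/8}$. No model that lets the means of the types vary freely along a smooth path of distributions has a boundary below $\eta^{1/2}n^{-1/4}$. With two-sided non-compliance and bounded fourth moments, equal variances across types are enough to attain this limit.
\end{abstract}

\section{Introduction}

A binary instrument identifies the average treatment effect of compliers if nobody responds to it in the wrong direction. Zhu (2021) found that a vanishing share of such defiers can already hide the sign of this effect. His proof exhibits two data-generating processes with the same observable distribution. One may therefore hope that the problem disappears under a model that restores identification. This paper measures how much such a model can help.

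The data $W_n=\{(Y_i,D_i,Z_i)\}_{i=1}^n$ are iid, with a binary instrument $Z_i$, a binary treatment $D_i=D_i(Z_i)$ and a real outcome $Y_i=Y_i(D_i)$.

\begin{assumption}\label{as:iv}
The instrument is independent of the potential outcomes and potential treatments, and $P(Z_i=1)$ is a known constant in $(0,1)$.
\end{assumption}

Always-takers, compliers, defiers and never-takers have $(D_i(1),D_i(0))$ equal to $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$. Their shares are $a$, $b$, $c$ and $1-a-b-c$. Monotonicity means $c=0$. Let
\[
k_1=P(D_i=1\mid Z_i=1)=a+b,\qquad k_2=P(D_i=1\mid Z_i=0)=a+c,\qquad \Delta=k_1-k_2.
\]
Write $\mu_1$ for the average effect among compliers (LATE) and $\mu_2$ for that among defiers. By Angrist et al.\ (1996), the IV estimand is $\beta=(b\mu_1-c\mu_2)/\Delta$. Hence
\begin{equation}\label{eq:bias}
\mu_1-\beta=\frac{c}{\Delta}(\mu_2-\mu_1)=\frac{c}{b}(\mu_2-\beta).
\end{equation}
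We allow any $c\in[0,\eta]$ and, like Zhu (2021), treat $k_1$ and $k_2$ as known. The numbers $k_1,k_2,\eta$ may depend on $n$, and $x\ll y$ means $x/y\to0$.

\begin{assumption}\label{as:rates}
$\Delta\ge\Delta_0$ for a constant $\Delta_0>0$, $\ \eta\le\min\{k_2,1-k_1\}$, and $n^{-1/2}\ll\eta\ll1$.
\end{assumption}

Both assumptions are in force throughout. They allow almost one-sided non-compliance, $k_2\to0$. We call non-compliance \emph{two-sided} if $k_2$ and $1-k_1$ are bounded away from zero. We address three questions.
\begin{itemize}
\item If a parametric model identifies LATE without monotonicity, is a significant $\beta$ enough to learn the sign of LATE?
\item How does the answer depend on the flexibility of the model?
\item What is the best that a model for the outcomes can achieve?
\end{itemize}

\subsection{Background of the problem and summary of main results}

Consider a researcher who wants a confidence set for $\sign(\mu_1)$ that is valid whenever $c\le\eta$, and suppose that in truth $c=0$. For bounded outcomes, Zhu (2021, Theorem 2) shows that such a set can be informative if $|\beta|\gg\eta$ and, under a mild overlap condition, cannot be if $|\beta|\ll\eta$. The sample size plays no role. Had she known that $c=0$, the requirement would have been $|\beta|\gg n^{-1/2}$. Table \ref{tab:main} shows where various models fall between these two extremes. Every entry comes with matching lower and upper bounds.

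\begin{table}[h]
\caption{Boundary of the phase transition, in the sense of Definition \ref{def:boundary}}\label{tab:main}
\begin{center}
\begin{tabular}{lll}
Outcome distribution of each type & Boundary & \\ \hline
Bounded, otherwise unrestricted & $\eta$ & Zhu (2021)\\
Log-polynomial of degree $p$, at most $2p$ values & $\eta$ & Theorem \ref{thm:few}\\
Log-polynomial of degree $p$, more than $2p$ values & $\eta^{1-1/(2p)}n^{-1/(4p)}$ & Theorem \ref{thm:phase}\\
\quad normal, unknown mean and variance ($p=2$) & $\eta^{3/4}n^{-1/8}$ & \\
\quad Poisson, or normal with known variance ($p=1$) & $\eta^{1/2}n^{-1/4}$ & \\
Equal variances, otherwise unrestricted & $\eta^{1/2}n^{-1/4}$ & Theorem \ref{thm:ev}
\end{tabular}
\end{center}
{\small Parametric models have compact parameter sets. The last row assumes bounded fourth moments and two-sided non-compliance.}
\end{table}

Identification does not remove the phase transition. With $p$ parameters per distribution and more than $2p$ outcome values, the researcher is safe when
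\[
\sqrt n\,|\beta|\gg(\eta/|\beta|)^{2p-1}.
\]
The left side is the order of the usual $t$-statistic. In the normal model, doubling the tolerated share of defiers multiplies the critical sample size $\beta^{-2}(\eta/|\beta|)^6$ by 64. As $p$ grows, the exponents approach those of Zhu's boundary.

In the other direction, no smooth model does better than $\eta^{1/2}n^{-1/4}$, the geometric mean of the two extremes (Theorem \ref{thm:universal}). Models can also create an intermediate phase, in which the sign can be certified when monotonicity holds but cannot be estimated uniformly (Section \ref{sec:middle}).

Here is the intuition for the exponent. Relabel a share $\eta$ of the population from always-takers to defiers. To keep the data unchanged, the compliers must absorb an equal mass with the same outcomes. If the two groups differ by $\delta$ in mean, LATE moves by about $\eta\delta$. The only trace of this operation is that the compliers now follow a mixture, which may fall outside the model. We show that the always-takers can be chosen so that the mixture is within $\eta\delta^{2p}$ of the model, and that no choice does better when there are more than $2p$ outcome values. Equating $\eta\delta^{2p}$ with $n^{-1/2}$ gives the boundary.

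The main difficulty is to make this choice. It requires \emph{real} polynomials $g$ and $h$ of degree $p$ with
\begin{equation}\label{eq:contact}
e^{g(x)}=h(x)+O(x^{2p})\quad\text{as }x\to0,\qquad g'(0)\ne0.
\end{equation}
The obvious choice $g(x)=x$ gives only $O(x^{p+1})$. After normalization, \eqref{eq:contact} is a nonlinear system with as many equations as unknowns, so counting parameters does not produce a real solution. We construct one for every $p$.

\subsection{Related literature}

The LATE framework is due to Imbens and Angrist (1994) and Angrist et al.\ (1996). Bounds and sensitivity analyses that allow for defiers are developed by Richardson and Robins (2010), Huber et al.\ (2017), Noack (2021), Picchetti (2026) and Tian et al.\ (2026), and de Chaisemartin (2017) offers a substitute for monotonicity. The closest work is Zhu (2021), from which we take the question, the drifting asymptotics and the relabeling idea. Parametric models for compliance types go back to Imbens and Rubin (1997). Feller et al.\ (2016) show that weakly separated types make such models behave poorly even under monotonicity.

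Our rates are related to those for finite mixtures; see Chen (1995), Hardt and Price (2015), Ho and Nguyen (2016), Heinrich and Kahn (2018) and Wu and Yang (2020). Zhang and Zhang (2026) and Nguyen et al.\ (2026) give recent sharp results for normal components. When a known density is contaminated by a component of small weight $\eta$, Gadat et al.\ (2020) and Do et al.\ (2023) find the scale $\eta\delta^2$ for strongly identifiable families, and Do et al.\ (2023) find $\eta\delta^4$ for the normal family. These anticipate our orders for $p=1$ and $p=2$. In our problem no component is known and the observable mixture has a negative weight. We are not aware of earlier results giving the order $2p$ for general $p$, the threshold of $2p$ outcome values, or the boundaries for LATE beyond the first row of Table \ref{tab:main} and the unrestricted discrete case.

If $h(x)=\prod_j(1-w_jx)$, then \eqref{eq:contact} says that the power sums of the $w_j$ of orders $p+1,\dots,2p-1$ vanish. Complex solutions of such systems are studied by Uchiyama (1957); see also Tur\'an (1984). We need a solution that is closed under conjugation and has $\sum_jw_j\ne0$. The deformation we use is suggested by the polynomials attached to plane trees of diameter four (Lando and Zvonkin, 2004). Eremenko and Gabrielov (2011) also obtain real solutions of a polynomial system by continuation. Our proofs do not rely on these results.

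\section{Learning the sign of LATE under an outcome model}

Let $F_\at,F_\co,F_\df$ be the laws of $Y_i(1)$ for always-takers, compliers and defiers. Let $G_\nt,G_\co,G_\df$ be the laws of $Y_i(0)$ for never-takers, compliers and defiers. The parameter $\theta$ consists of $c$ and these six laws, and we have $a=k_2-c$ and $b=\Delta+c$. The distribution $P_\theta$ of one observation is given by
\begin{equation}\label{eq:cells}
\begin{aligned}
P_\theta(Y_i\in\cdot,\,D_i=1\mid Z_i=1)&=aF_\at+bF_\co,\\
P_\theta(Y_i\in\cdot,\,D_i=1\mid Z_i=0)&=aF_\at+cF_\df,\\
P_\theta(Y_i\in\cdot,\,D_i=0\mid Z_i=0)&=(1-k_1-c)G_\nt+bG_\co,\\
P_\theta(Y_i\in\cdot,\,D_i=0\mid Z_i=1)&=(1-k_1-c)G_\nt+cG_\df.
\end{aligned}
\end{equation}
Taking differences, the data identify the signed measures
\[
F_\iv=(bF_\co-cF_\df)/\Delta,\qquad G_\iv=(bG_\co-cG_\df)/\Delta.
\]
With $m(\cdot)$ denoting the mean, $\mu_1=m(F_\co)-m(G_\co)$, $\mu_2=m(F_\df)-m(G_\df)$ and $\beta=m(F_\iv)-m(G_\iv)$.

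Fix $\alpha\in(0,1/2)$. A set $CS(W_n)\subset\{-1,0,1\}$ is \emph{valid} over a parameter space $\Theta$ if
\[
\liminf_{n\to\infty}\inf_{\theta\in\Theta}P_\theta\big(\sign(\mu_1(\theta))\in CS(W_n)\big)\ge1-\alpha.
\]

\begin{defn}\label{def:boundary}
Let $\Theta_*\subset\{\theta\in\Theta:c=0\}$. A sequence $r_n$ is the \emph{boundary} for $(\Theta,\Theta_*)$ if both of the following hold.
\begin{itemize}
\item[(B1)] For every sequence $\beta_n<0$ with $|\beta_n|\ll r_n$, there exist $\theta_n\in\Theta_*$ with $\beta(\theta_n)=\beta_n$ (for large $n$) such that every set that is valid over $\Theta$ satisfies
\begin{equation}\label{eq:uninformative}
\liminf_{n\to\infty}P_{\theta_n}\big(\{-1,1\}\subset CS(W_n)\big)\ge1-2\alpha.
\end{equation}
\item[(B2)] Some set that is valid over $\Theta$ satisfies $P_{\theta_n}\big(CS(W_n)=\{\sign(\beta(\theta_n))\}\big)\to1$ for all $\theta_n\in\Theta_*$ with $|\beta(\theta_n)|\gg r_n$.
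\end{itemize}
When $\Theta_*=\{\theta\in\Theta:c=0\}$, we simply speak of the boundary for $\Theta$.
\end{defn}

\subsection{Log-polynomial outcomes}

Let $\nu$ be a $\sigma$-finite measure on $\RR$ whose support has $K\le\infty$ points. For a fixed integer $p\ge1$, consider the $\nu$-densities
\[
f_\gamma(y)=\exp\big(\gamma_1y+\dots+\gamma_py^p-\psi(\gamma)\big),\qquad \Ecal_p=\{f_\gamma:\gamma\in\Gamma\},
\]
where $\psi(\gamma)$ is the logarithm of the normalizing constant.

\begin{assumption}\label{as:model}
$K\ge p+1$. The set $\Gamma\subset\RR^p$ is compact, has an interior point and lies in the interior of $\{\psi<\infty\}$.
\end{assumption}

Let $\Theta_p(\eta)$ be the set of $\theta$ with $c\le\eta$ and all six laws in $\Ecal_p$. The binomial, Poisson and exponential families and the normal family with known variance have $p=1$. The normal and truncated normal families have $p=2$. Larger $p$ allows for skewness and several modes. If $\nu$ has bounded support, the outcome is bounded as in Zhu (2021).

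\begin{rem}
Suppose that the support of $\nu$ contains an interval. Then distinct members of $\Ecal_p$ are linearly independent, since a linear relation would extend analytically to $\RR$, where one term dominates at $+\infty$. The law $F_\co$ is the only member with a positive coefficient in $F_\iv$, and likewise for $G_\co$. So $\mu_1$ is point identified, whatever the share of defiers.
\end{rem}

Our lower bounds for $\Ecal_p$ rest on the following construction. We write $\chi^2(Q,P)=\int(dQ/dP-1)^2dP$.

\begin{thm}\label{thm:key}
Let Assumption \ref{as:model} hold. There are constants $\varepsilon_0\in(0,1)$ and $C$, depending only on $(p,\nu,\Gamma,\Delta_0)$, with the following property. For any $0<\eta\le\min\{\varepsilon_0,k_2,1-k_1\}$ and $-\varepsilon_0\eta\le\beta<0$, there exist $\theta\in\Theta_p(0)$ and $\tilde\theta\in\Theta_p(\eta)$ such that
\begin{enumerate}
\item[(1)] $\beta(\theta)=\beta(\tilde\theta)=\mu_1(\theta)=\beta$, while $\mu_2(\tilde\theta)\ge\mu_1(\tilde\theta)\ge2|\beta|$;
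\item[(2)] $\chi^2(P_{\tilde\theta},P_\theta)\le C\eta^2(|\beta|/\eta)^{4p}$, and $P_{\tilde\theta}=P_\theta$ if $K\le2p$;
\item[(3)] under $\theta$, $\ m(F_\at)-m(F_\co)\ge|\beta|/\eta$.
\end{enumerate}
\end{thm}

By part (1), the difficulty survives the side information that Zhu (2021) grants. It does not help to know $\beta$, to know that $|\mu_1|\ge|\beta|$, or to know that the effects on compliers and defiers share a sign.

For the converse, we invert a moment test. Given an integer $J\ge1$, let $T_i$ be the vector with entries $Y_i^j\mathbf 1\{D_i=d,Z_i=z\}$ for $0\le j\le J$ and $d,z\in\{0,1\}$. Let $\bar T$ be its sample mean and let $M_T$ be a constant with $E_\theta\|T_i\|_2^2\le M_T$ on $\Theta$. The estimand $\beta(\theta)$ is a linear function of $E_\theta T_i$, and we let $\hat\beta$ be the same function of $\bar T$. Define
\begin{equation}\label{eq:CS}
CS_J(W_n)=\{\sign(\hat\beta)\}\cup\Big\{\sign(\mu_1(\theta')):\ \theta'\in\Theta,\ \|\bar T-E_{\theta'}T_i\|_2^2<\frac{M_T}{n\alpha}\Big\}.
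\end{equation}
By Markov's inequality, its coverage is at least $1-\alpha$ for every $n$.

\begin{thm}[Phase transition]\label{thm:phase}
Let Assumption \ref{as:model} hold with $K>2p$. Then the boundary for $\Theta_p(\eta)$ is
\[
r_n=\eta^{1-1/(2p)}\,n^{-1/(4p)},
\]
and (B2) holds for $CS_{2p}$.
\end{thm}

Three comments are in order. First, $r_n\ll\eta$, so the model is a strict improvement on the nonparametric boundary. Second, $r_n\gg n^{-1/2}$. Thus there are monotone processes at which the $t$-statistic of $\beta$ diverges and the model is correct, yet every valid set contains both signs with asymptotic probability at least $1-2\alpha$. This includes sets based on the full likelihood. Third, the theorem does not require two-sided non-compliance. It applies to $\eta=k_2\to0$, where the bound on defiers comes from the data.

\subsubsection{Outcomes with few values: $K\le2p$}

The set $CS_{2p}$ uses $2p$ moments although each law has only $p$ parameters. If the outcome has too few values to supply $2p$ distinct moments, the improvement disappears.

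\begin{thm}\label{thm:few}
Let Assumption \ref{as:model} hold with $K\le2p$. Then the boundary for $\Theta_p(\eta)$ is $\eta$.
\end{thm}

The binary outcomes in Zhu (2021, Section 2.1.1) correspond to $p=1$ and $K=2$. A binomial outcome with two trials already has boundary $\eta^{1/2}n^{-1/4}$. When $p+2\le K\le2p$, the family $\Ecal_p$ has lower dimension than the set of all laws on the support, and still the boundary does not move. For example, a log-quadratic model helps on a five-point scale but not on a four-point scale.

\subsection{What about strong selection?}

Zhu's impossibility result holds at every monotone process that satisfies his overlap condition, whereas (B1) only asserts that hard processes exist. Under a model, this difference is unavoidable. For $\theta$ with $c=0$, define the identified quantity
\[
\gap(\theta)=\max\big\{|m(F_\at)-m(F_\co)|,\ |m(G_\nt)-m(G_\co)|\big\},
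\]
which measures selection into treatment.

\begin{thm}\label{thm:gap}
Let Assumption \ref{as:model} hold with $K>2p$, and let non-compliance be two-sided. Let $s=s_n\in(0,\varepsilon_0]$ and $\Theta_*=\{\theta\in\Theta_p(0):\gap(\theta)\ge s\}$. Then the boundary for $(\Theta_p(\eta),\Theta_*)$ is
\[
\min\big\{\eta^{1-1/(2p)}n^{-1/(4p)},\ \ n^{-1/2}s^{-(2p-1)}\big\},
\]
and (B2) holds for $CS_{2p}$, which does not depend on $s$.
\end{thm}

When the gap is bounded away from zero, robustness to defiers costs nothing in rate. To escape notice, defiers must resemble both the compliers and the non-compliers, which is impossible if these groups are far apart. Selection bias is therefore helpful here.

\section{Learning LATE under other models: a limit and how to attain it}

\subsection{A lower bound for every smooth model}

Call a family of positive densities $\{f_t:|t|\le t_0\}$, with respect to some $\sigma$-finite measure, a \emph{smooth path} if $m(f_t)=m(f_0)+t$, the map $t\mapsto f_t(y)$ is three times continuously differentiable for each $y$, and
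\[
\sup_{|s|,|t|\le t_0}\int\frac{(\partial_t^jf_t)^2}{f_s}<\infty\qquad\text{for }j=2,3.
\]
Normal and logistic location families are examples, and every $\Ecal_p$ contains one.

\begin{thm}\label{thm:universal}
Fix a smooth path. Let $\Theta$ be any parameter space that contains every $\theta$ with $c\le\eta$ and all six laws on this path.
\begin{enumerate}
\item[(1)] (B1) holds for $\Theta$ with $r_n=\eta^{1/2}n^{-1/4}$.
\item[(2)] Suppose that non-compliance is two-sided, $\beta_n<0$ and $|\beta_n|\ll\eta^{2/3}n^{-1/6}$. Then no estimator of $\sign(\mu_1)$ is uniformly consistent over $\{\theta\in\Theta:\beta(\theta)=\beta_n,\ |\mu_1(\theta)|\ge|\beta_n|\}$.
\end{enumerate}
\end{thm}

Even a researcher who knows each outcome distribution up to its mean cannot get below $\eta^{1/2}n^{-1/4}$.

\subsection{Attaining the limit: equal variances}

No parametric assumption is needed to reach this limit. Fix $M>0$. Let $\Theta_{\rm ev}(\eta)$ be the set of $\theta$ such that $c\le\eta$, all six laws have fourth moment at most $M$, the three laws $F$ have a common variance, and so do the three laws $G$. For a signed measure $F$ of mass one, put $\Var(F)=\int y^2dF-m(F)^2$. Define the identified quantities
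\[
V_1=\Var(Y_i\mid D_i=1,Z_i=0)-\Var(F_\iv),\qquad V_0=\Var(Y_i\mid D_i=0,Z_i=1)-\Var(G_\iv).
\]

\begin{thm}\label{thm:ev}
On $\Theta_{\rm ev}(\eta)$ we have $V_0,V_1\ge0$, with equality if $c=0$, and
\begin{equation}\label{eq:ev}
|\mu_1-\beta|\le\sqrt{\frac{\eta}{\Delta+\eta}}\ \Big(\sqrt{V_0}+\sqrt{V_1}\Big).
\end{equation}
If non-compliance is two-sided, the boundary for $\Theta_{\rm ev}(\eta)$ is $\eta^{1/2}n^{-1/4}$.
\end{thm}

Inequality \eqref{eq:ev} has no unspecified constants and uses only first and second moments, so it can serve directly as a robustness check.

\subsection{An intermediate phase}\label{sec:middle}

The second rate in Theorem \ref{thm:universal} is also attained.

\begin{thm}\label{thm:est}
Let $\Ecal_1$ be the Poisson family or the normal family with known variance, and let Assumption \ref{as:model} hold. Then there is an estimator with $\hat\mu_1-\mu_1=O_P(\eta^{2/3}n^{-1/6})$ uniformly over $\Theta_1(\eta)$.
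\end{thm}

With two-sided non-compliance, these two models have three phases. For effects of smaller order than $\eta^{1/2}n^{-1/4}$, the sign cannot always be certified even when monotonicity holds. For effects of larger order than $\eta^{2/3}n^{-1/6}$, it can be estimated whether or not monotonicity holds. In between, it can be certified whenever monotonicity holds, but no estimator is uniformly consistent. We have not determined the threshold for uniform estimation when $p\ge2$.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\hspace*{-1.5em}Angrist, J., Imbens, G. and Rubin, D. (1996). Identification of causal effects using instrumental variables. \emph{Journal of the American Statistical Association} 91.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics} 23.

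de Chaisemartin, C. (2017). Tolerating defiance? Local average treatment effects without monotonicity. \emph{Quantitative Economics} 8.

Do, D., Nguyen, H., Nguyen, K. and Ho, N. (2023). Minimax optimal rate for parameter estimation in multivariate deviated models. arXiv:2301.11808.

Eremenko, A. and Gabrielov, A. (2011). An elementary proof of the B. and M. Shapiro conjecture for rational functions. In \emph{Notions of Positivity and the Geometry of Polynomials}. Birkh\"auser.

Feller, A., Greif, E., Miratrix, L. and Pillai, N. (2016). Principal stratification in the Twilight Zone: Weakly separated components in finite mixture models. arXiv:1602.06595.

Gadat, S., Kahn, J., Marteau, C. and Maugis-Rabusseau, C. (2020). Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. arXiv:1604.00306.

Hardt, M. and Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. \emph{STOC}; arXiv:1404.4997.

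Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Annals of Statistics} 44.

Huber, M., Laffers, L. and Mellace, G. (2017). Sharp IV bounds on average treatment effects on the treated and other populations under endogeneity and noncompliance. \emph{Journal of Applied Econometrics} 32.

Imbens, G. and Angrist, J. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.

Imbens, G. and Rubin, D. (1997). Bayesian inference for causal effects in randomized experiments with noncompliance. \emph{Annals of Statistics} 25.

Lando, S. and Zvonkin, A. (2004). \emph{Graphs on Surfaces and Their Applications}. Springer.

Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

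Noack, C. (2021). Sensitivity of LATE estimates to violations of the monotonicity assumption. arXiv:2106.06421.

Picchetti, P. (2026). Sensitivity analysis for instrumental variables under joint relaxations of monotonicity and independence. arXiv:2603.25529.

Richardson, T. and Robins, J. (2010). Analysis of the binary instrumental variable model. In \emph{Heuristics, Probability and Causality}. College Publications.

Tian, Z., Liu, L., Liu, Y. and Wu, P. (2026). Partial identification under imperfect compliance via cross-world correlation restriction. arXiv:2611.32615.

Tur\'an, P. (1984). \emph{On a New Method of Analysis and Its Applications}. Wiley.

Uchiyama, S. (1957). Complex numbers with vanishing power sums. \emph{Proceedings of the Japan Academy} 33.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48.

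Zhang, Y. and Zhang, Q. (2026). Solving the Ho--Nguyen conjecture for Gaussian mixtures: Applications to mixtures of experts. arXiv:2610.27265.

Zhu, Y. (2021). Phase transition of the monotonicity assumption in learning local average treatment effects. arXiv:2103.13369.
\par\endgroup

\appendix
\section{Proofs}

The letter $C$ denotes positive constants that may change from line to line and do not depend on $n$, $\eta$, $\beta$ or $\theta$. The norm $\|\cdot\|$ of a vector or polynomial is the largest absolute value of its entries or coefficients. Let $\Pcal$ be the space of real polynomials of degree at most $p$ that vanish at zero.

We use the following standard consequences of Assumption \ref{as:model}. The function $\psi$ and all moments of $f_\gamma$ are smooth in $\gamma$ and Lipschitz on $\Gamma$. Since $K\ge p+1$, $\psi$ is strictly convex, so the first $p$ moments determine $\gamma$. Finally, since $\gamma_p$ can be perturbed in both directions,
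\begin{equation}\label{eq:tail}
\sup_{\gamma\in\Gamma}\int e^{t|y|^p}f_\gamma\,d\nu<\infty\qquad\text{for some }t>0.
\end{equation}

\subsection{Proof of Theorem \ref{thm:key}}

Two auxiliary results are needed. The first one solves \eqref{eq:contact}.

\begin{lem}\label{lem:contact}
For every $p\ge1$ there are real polynomials $g,h$ of degree $p$ and a constant $C_0\ne0$ such that $g(0)=0$, $g'(0)=1$, $h(0)=1$ and $h'-g'h=C_0x^{2p-1}$. Consequently $e^g=h+O(x^{2p})$.
\end{lem}

\begin{proof}
The last claim follows from $(he^{-g})'=C_0x^{2p-1}e^{-g}$. Let $\sigma=(-1)^p$. For $\tau\in[0,1]$, consider
\begin{equation}\label{eq:homotopy}
h'q-g'h=2p\sigma x^{2p-1},\qquad q:=1-\tau g,\qquad g\in\Pcal,\quad h-1\in\Pcal.
\end{equation}
This is a system of $2p$ real equations in $2p$ real unknowns. We solve it at $\tau=1$ and follow the solution to $\tau=0$.

Any solution has two properties. The coefficient of $x^{2p-1}$ gives $-(1+\tau)g_ph_p=2\sigma$ for the coefficients $g_p,h_p$ of $x^p$, so $g$ and $h$ have degree exactly $p$. Also, the right side of \eqref{eq:homotopy} does not vanish at a zero of $hq$, because $h(0)q(0)=1$. Hence $h$ and $q$ have no common zero, and all their zeros are simple.

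\textbf{Step 1:} solve the system at $\tau=1$.

Here \eqref{eq:homotopy} reads $hq=1+(x/i)^{2p}$. This polynomial is real and even, and it has no zero on the imaginary axis. Let $h$ collect its $p$ zeros in the left half-plane and $q$ its $p$ zeros in the right half-plane, with $h(0)=q(0)=1$. Both are real ($h$ is the classical Butterworth polynomial). Set $g=1-q$.

\textbf{Step 2:} show that the Jacobian in $(g,h)$ is nonsingular at every solution.

Let $(\dot g,\dot h)\in\Pcal^2$ lie in its kernel. Differentiate the identity $h'/h-g'/q=(h'q-g'h)/(hq)$ in this direction. This gives
\[
\Big(\frac{\dot h}{h}-\frac{\dot g}{q}\Big)'=-2p\sigma x^{2p-1}\,\frac{\dot hq-\tau h\dot g}{(hq)^2}=O(x^{2p}).
\]
Thus $\dot hq-\dot gh=O(x^{2p+1})$. This polynomial has degree at most $2p$, so it is zero. Since $h$ and $q$ are coprime, $h$ divides $\dot h$. As $\deg h=p$ and $\dot h(0)=0$, we get $\dot h=0$ and then $\dot g=0$.

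\textbf{Step 3:} show that the solutions are bounded, uniformly in $\tau$.

Suppose that $\rho=\max_{1\le j\le p}\max\{|g_j|,|h_j|\}^{1/j}\to\infty$ along a sequence of solutions. The polynomials $g(x/\rho)$ and $h(x/\rho)$ satisfy \eqref{eq:homotopy} with the right side divided by $\rho^{2p}$. A subsequence converges to a limit $(\bar g,\bar h,\bar\tau)$ with $\bar h'(1-\bar\tau\bar g)-\bar g'\bar h=0$, where $\bar g$ and $\bar h$ are not both constant. If one of them is constant, this equation forces the other to be constant. So their degrees $j$ and $l$ are both positive. But then the coefficient of $x^{j+l-1}$ is $-(\bar\tau l+j)\bar g_j\bar h_l\ne0$, a contradiction.

By Steps 2 and 3, the set of solutions $(\tau,g,h)$ is compact and its projection to $[0,1]$ is a local homeomorphism. The projection is therefore a covering map. So the solution of Step 1 extends to a continuous path of real solutions indexed by $\tau\in[0,1]$. The constant term of \eqref{eq:homotopy} gives $g'(0)=h'(0)$. It remains to prove that $h'(0)>0$ at $\tau=0$, since rescaling $x$ then gives $g'(0)=1$.

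\textbf{Step 4:} construct a curve in the upper half-plane.

Let $\omega=h'/h-g'/q=2p\sigma x^{2p-1}/(hq)$. Near zero, $\int_0^x\omega=(x/i)^{2p}(1+O(x))$ uniformly in $\tau\in[0,1]$. Take the analytic $2p$-th root $(x/i)(1+O(x))$ and invert it. We obtain $t_1>0$, independent of $\tau$, and a curve $x(t)$, continuous in $(t,\tau)$, such that
\begin{equation}\label{eq:start}
\int_0^{x(t)}\omega=t^{2p}\quad\text{and}\quad|x(t)-it|\le t/2\qquad\text{for }0\le t\le t_1.
\end{equation}
Now let $\tau>0$. Continue $x(t)$ as the solution in $\CC\setminus\{0\}$ of
\[
x'(t)=\sigma t^{2p-1}h(x)q(x)/x^{2p-1},\qquad\text{that is,}\qquad\omega(x(t))\,x'(t)=2pt^{2p-1}.
\]
Zeros of $hq$ are constant solutions, and the equation has real coefficients. By uniqueness, $x(t)$ meets neither a zero of $hq$ nor the real axis for $t>0$. In particular $\operatorname{Im}x(t)>0$. Since $\omega=h'/h+\tau^{-1}q'/q$, taking real parts and integrating gives
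\[
|h(x(t))|\,|q(x(t))|^{1/\tau}=\exp(t^{2p}).
\]
The function $|h||q|^{1/\tau}$ is continuous, equals one at zero and diverges at infinity. Hence the solution stays in a compact subset of $\CC\setminus\{0\}$ on each bounded part of $[t_1,\infty)$, and so it exists for all $t$. The same identity shows that $|x(t)|\to\infty$ as $t\to\infty$, uniformly for $\tau$ in compact subsets of $(0,1]$.

Extend the curve by $x(-t)=\overline{x(t)}$. It is continuous in $(t,\tau)$, and $\omega(x(t))x'(t)=2pt^{2p-1}$ holds for all real $t$.

\textbf{Step 5:} express $h'(0)$ as a positive integral.

Let $\tau>0$. Write $\omega(x)=\sum_zw_z/(x-z)$, where $z$ runs over the $2p$ zeros of $hq$, with $w_z=1$ for zeros of $h$ and $w_z=1/\tau$ for zeros of $q$. From $\omega(0)=0$ we get $\sum_zw_z/z=0$. Therefore, for any zero $z_*$ of $q$,
\[
\frac{\omega(x)}{x}=\sum_z\frac{w_z}{z(x-z)}=\sum_z\frac{w_z}{z}\Big(\frac1{x-z}-\frac1{x-z_*}\Big).
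\]
Integrate along the curve over $t\in[-T,T]$ and let $T\to\infty$. We obtain
\begin{equation}\label{eq:winding}
-2i\int_0^\infty2pt^{2p-1}\,\frac{\operatorname{Im}x(t)}{|x(t)|^2}\,dt=2\pi i\sum_z\frac{w_z}{z}N_z,
\end{equation}
where $N_z$ is the winding number about zero of the loop $t\mapsto(x(t)-z)/(x(t)-z_*)$, $t\in[-\infty,\infty]$.

The zeros are simple, so they can be labeled continuously in $\tau\in(0,1]$. By Step 4, the loops then vary continuously with $\tau$ and avoid zero. Hence $N_z$ does not depend on $\tau$. At $\tau=1$ the curve is the imaginary axis, traversed upward. There $N_z=1$ for the zeros of $h$ and $N_z=0$ for the zeros of $q$.

The right side of \eqref{eq:winding} is thus $2\pi i\sum_{h(z)=0}1/z=-2\pi i\,h'(0)$. The integrand on the left is positive, and \eqref{eq:start} gives $\operatorname{Im}x(t)/|x(t)|^2\ge2/(9t)$ for $t\le t_1$. Therefore
\[
h'(0)=\frac{2p}{\pi}\int_0^\infty t^{2p-1}\,\frac{\operatorname{Im}x(t)}{|x(t)|^2}\,dt\ \ge\ \frac{4p}{9\pi}\int_0^{t_1}t^{2p-2}\,dt>0.
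\]
The lower bound does not depend on $\tau$, so by continuity it also holds at $\tau=0$.
\end{proof}

For $g,u\in\Pcal$ and $|\lambda|\le1$, define
\begin{equation}\label{eq:R}
R(x)=e^{g(x)}-1-\frac{e^{\lambda u(x)}-1}{\lambda},\qquad\text{so that}\qquad1-\lambda+\lambda e^g=e^{\lambda u}+\lambda R.
\end{equation}
At $\lambda=0$ we set $R=e^g-1-u$. Then $R$ is entire in $x$, $\lambda$ and the coefficients of $g$ and $u$. If $\|g\|$ and $\|u\|$ are bounded, then $|R(x)|\le Ce^{C|x|^p}$ on $\CC$. Let $R_{<j}$ be the Taylor polynomial of $R$ of degree $j-1$ at zero. Cauchy's estimates give
\begin{equation}\label{eq:remainder}
|R(x)-R_{<j}(x)|\le C|x|^je^{C|x|^p}\qquad\text{for all }x\in\RR\text{ and }j\le2p+1.
\end{equation}

\begin{lem}\label{lem:perturb}
For all sufficiently small real $\lambda,x_1,\dots,x_{2p-1}$, there are $g,u\in\Pcal$ with $g'(0)=1$ and $\|g\|,\|u\|\le C$ such that $R$ vanishes at $0,x_1,\dots,x_{2p-1}$, counted with multiplicity.
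\end{lem}

\begin{proof}
We always have $R(0)=0$. By Newton's interpolation formula, it suffices that the divided differences $R[0,x_1,\dots,x_j]$ vanish for $1\le j\le2p-1$. They are smooth in $\lambda$, the nodes and the $2p-1$ unknowns $(g_2,\dots,g_p,u_1,\dots,u_p)$. When $\lambda$ and all nodes are zero, they are Taylor coefficients of $e^g-1-u$, and Lemma \ref{lem:contact} gives the solution $(g,u)=(g,h-1)$. By the implicit function theorem, we only need the Jacobian to be nonsingular there.

A vector in its kernel is a pair $(\dot g,\dot u)\in\Pcal^2$ with $\dot g'(0)=0$ and $\dot ge^g-\dot u=O(x^{2p})$. Then $\dot gh-\dot u$ is $O(x^{2p})$ and has degree at most $2p$, so it is a multiple of $x^{2p}$. Since $xg'h-xh'=-C_0x^{2p}$, there is a real $t$ with
\[
(\dot g-txg')\,h=\dot u-txh'.
\]
The right side has degree at most $p=\deg h$. Hence $\dot g-txg'$ is constant, and it vanishes at zero. Its linear coefficient is $-t$, so $t=0$. It follows that $\dot g=0$ and $\dot u=0$.
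\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:key}}]
Fix an interior point $\gamma^0$ of $\Gamma$ and a support point $y_0$ of $\nu$. Let $f_0=f_{\gamma^0}$, with mean $m_0$ and variance $v_0>0$. Let $e_1=(1,0,\dots,0)$ and
\[
\lambda=\frac{\eta}{4},\qquad\delta=\frac{48}{\Delta_0v_0}\cdot\frac{|\beta|}{\eta}.
\]
We can make $\lambda$, $\delta$ and $|\beta|$ as small as needed by choosing $\varepsilon_0$ small.

\textbf{Step 1:} construct the treated outcome distributions.

If $K>2p$, apply Lemma \ref{lem:perturb} with all nodes equal to zero. If $K\le2p$, write the support as $\{y_0,\dots,y_{K-1}\}$, and use $x_j=\delta(y_j-y_0)$ for $j<K$ and $x_j=0$ otherwise. Let $R_\delta(y)=R(\delta(y-y_0))$. In the first case, \eqref{eq:remainder} with $j=2p$ and \eqref{eq:tail} give $\int R_\delta^2f_0\,d\nu\le C\delta^{4p}$. In the second case, $R_\delta=0$ on the support. Define the densities
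\[
f_1=f_0\,e^{g(\delta(y-y_0))}/A_1,\qquad f_2=f_0\,e^{\lambda u(\delta(y-y_0))}/A_2,
\]
where $A_1,A_2$ are normalizing constants. Their parameters are $\gamma^0+\delta e_1+O(\delta^2)$ and $\gamma^0+O(\delta)$. So both lie in $\Ecal_p$, and
\[
A_1\in[1/2,2],\qquad\int f_2^2/f_0\,d\nu\le C,\qquad m(f_1)=m_0+v_0\delta+O(\delta^2).
\]
Let $\tilde c=\Delta\lambda A_1/(1-\lambda)$ and $\tilde b=\Delta+\tilde c$. Then $\Delta_0\eta/8\le\tilde c\le\eta$.

By \eqref{eq:R}, $(1-\lambda)f_0+\lambda A_1f_1-A_2f_2=\lambda R_\delta f_0$. Multiply this by $\Delta/(1-\lambda)$, and integrate it to eliminate $A_2$. This gives
\[
\phi:=\Delta f_0+\tilde cf_1-\tilde bf_2=\frac{\Delta\lambda}{1-\lambda}\Big(R_\delta f_0-f_2\int R_\delta f_0\,d\nu\Big).
\]
Let $\xi=-\Delta^{-1}\int y\phi\,d\nu$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:phi}
\int\phi^2/f_0\,d\nu\le C\lambda^2\delta^{4p},\qquad|\xi|\le C\lambda\delta^{2p}.
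\end{equation}
Both quantities are zero if $K\le2p$.

\textbf{Step 2:} define $\theta$ and $\tilde\theta$.

For small $t$, let $H_t$ be the member of $\Ecal_p$ with mean $m_0+t$ and parameter on the line $\gamma^0+\RR e_1$. Its parameter is smooth in $t$ because $v_0>0$. Since $1+\chi^2(f_{\gamma+d},f_\gamma)=\exp\{\psi(\gamma+2d)-2\psi(\gamma+d)+\psi(\gamma)\}$, we have $\chi^2(H_{t'},H_t)\le C(t'-t)^2$. Set
\begin{align*}
\theta:&\quad c=0,&&F_\at=f_1,\quad F_\co=F_\df=f_0,&&G_\nt=G_\co=G_\df=H_{-\beta};\\
\tilde\theta:&\quad c=\tilde c,&&F_\at=F_\df=f_1,\quad F_\co=f_2,&&G_\nt=G_\co=G_\df=H_{\xi-\beta}.
\end{align*}

\textbf{Step 3:} verify the three claims.

Clearly $\beta(\theta)=\mu_1(\theta)=\beta$. Under $\tilde\theta$, $F_\iv=f_0-\phi/\Delta$ has mean $m_0+\xi$, so $\beta(\tilde\theta)=\beta$. Moreover, $\mu_2(\tilde\theta)-\beta=m(f_1)-m_0-\xi\ge v_0\delta/2$. By \eqref{eq:bias} and $\tilde c\le\tilde b\le1$,
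\[
\mu_2(\tilde\theta)-\beta\ \ge\ \mu_1(\tilde\theta)-\beta\ \ge\ \frac{\Delta_0\eta}{8}\cdot\frac{v_0\delta}{2}=3|\beta|.
\]
This proves (1). Claim (3) follows from $m(f_1)-m_0\ge v_0\delta/2\ge|\beta|/\eta$.

For (2), compare the four lines of \eqref{eq:cells}. In the first line the two densities differ by $\phi$, and the one under $\theta$ is at least $\Delta f_0$. In the second line both equal $k_2f_1$. In the last two lines, $H_{-\beta}$ is replaced by $H_{\xi-\beta}$. Hence $\chi^2(P_{\tilde\theta},P_\theta)\le\Delta^{-1}\int\phi^2/f_0\,d\nu+C\xi^2$, and \eqref{eq:phi} gives (2).
\end{proof}

\subsection{Proofs of Theorems \ref{thm:phase}, \ref{thm:few} and \ref{thm:gap}}

The next lemma shows that the order $2p$ cannot be exceeded. For a function $\phi$, let $\|\phi\|_*=\max_{0\le j\le2p}|\int y^j\phi\,d\nu|$.

\begin{lem}\label{lem:inverse}
Let Assumption \ref{as:model} hold with $K>2p$. There are $\kappa_0,C>0$ such that, for all $\gamma,\gamma',\gamma''\in\Gamma$ and $|\kappa|\le\kappa_0$,
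\[
|\kappa|\,\|\gamma'-\gamma\|^{2p}\le C\,\big\|(1-\kappa)f_\gamma+\kappa f_{\gamma'}-f_{\gamma''}\big\|_*.
\]
\end{lem}

\begin{proof}
We use three facts. The first two hold uniformly in $\gamma\in\Gamma$.
\begin{itemize}
\item[(i)] $\|Qf_\gamma\|_*\ge\|Q\|/C$ for polynomials $Q$ of degree at most $2p$. Indeed, the Gram matrix of $1,y,\dots,y^{2p}$ under $f_\gamma$ is continuous in $\gamma$, and it is positive definite because $K>2p$.
\item[(ii)] By \eqref{eq:tail}, $\|(e^{v_1}-e^v-(v_1-v))f_\gamma\|_*\le C(\|v\|+\|v_1\|)\|v_1-v\|$ for polynomials $v,v_1$ of degree at most $p$ and small norm.
\item[(iii)] Let $w,h$ be polynomials of degree at most $p$, with $w$ nonconstant and $h\ne0$. Then $h'-w'h$ has degree at most $2p-1$. It is not zero, because $\deg(w'h)\ge\deg h$.
\end{itemize}
Suppose that the lemma is false. Then there is a sequence with $0\ne\kappa\to0$ and $\gamma'\ne\gamma$ along which
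\[
\epsilon:=\|(1-\kappa)f_\gamma+\kappa f_{\gamma'}-f_{\gamma''}\|_*=o\big(|\kappa|\,\|\gamma'-\gamma\|^{2p}\big).
\]
We pass to subsequences freely and mark limits by a bar. Since $\epsilon\to0$ and the first $p$ moments determine the parameter, $\bar\gamma''=\bar\gamma$. Write $f_{\gamma'}=f_\gamma e^w$ and $f_{\gamma''}=f_\gamma e^v$. Here $w$ and $v$ are polynomials of degree at most $p$, and $\|v\|\to0$.

\textbf{Case 1:} $\bar\gamma'\ne\bar\gamma$.

By (ii), $\|[\kappa(e^w-1)-v]f_\gamma\|_*\le\epsilon+C\|v\|^2$. Together with (i), this gives $\|v\|=O(|\kappa|)$. Let $h$ be a limit of $1+v/\kappa$. Dividing by $\kappa$ and taking limits, we find that $\phi=e^{\bar w}-h$ satisfies $\int Q\phi f_{\bar\gamma}\,d\nu=0$ for every polynomial $Q$ of degree at most $2p$.

The function $\phi$ has at most $2p$ real zeros. This is clear if $h=0$. Otherwise it follows from (iii) and Rolle's theorem, since $(\phi e^{-\bar w})'=-(h'-\bar w'h)e^{-\bar w}$. Let $Q=\prod(y-z)$, where $z$ runs over the sign changes of $\phi$. Then $Q\phi$ has constant sign and at most $2p$ zeros. As $K>2p$, its integral against $f_{\bar\gamma}\,d\nu$ is not zero, a contradiction.

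\textbf{Case 2:} $\bar\gamma'=\bar\gamma$.

Let $\delta=\max_j|\gamma_j'-\gamma_j|^{1/j}\to0$, so that $\|\gamma'-\gamma\|\le\delta$. Then $w(y)=w_0+g(\delta y)$ with $w_0\to0$, $g\in\Pcal$ and $\|g\|=1$. Put $A=1-\kappa+\kappa e^{w_0}$ and $\lambda=\kappa e^{w_0}/A$. We have $A\to1$ and $\lambda/\kappa\to1$.

Let $u$ be the Taylor polynomial of degree $p$ of $\lambda^{-1}\log(1-\lambda+\lambda e^g)$ at zero. It converges to that of $e^{\bar g}-1$. Define $R$ by \eqref{eq:R} and let $R_j$ be its Taylor coefficients. Then $R_j=0$ for $j\le p$. For $j>p$, $R_j$ converges to the $j$-th Taylor coefficient of $e^{\bar g}$.

These limits cannot vanish for all $p<j\le2p$. Otherwise $e^{\bar g}=h+O(x^{2p+1})$ with $\deg h\le p$. This would imply $h'-\bar g'h=O(x^{2p})$, contrary to (iii). Therefore the polynomial
\[
S(y)=A\lambda\sum_{j=p+1}^{2p}R_j\delta^jy^j\qquad\text{satisfies}\qquad\|S\|\ge|\kappa|\delta^{2p}/C.
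\]
Let $v_1(y)=\log A+\lambda u(\delta y)$, so that $\|v_1\|\to0$. By \eqref{eq:R},
\[
(1-\kappa)f_\gamma+\kappa f_{\gamma'}-f_{\gamma''}=\big[e^{v_1}-e^v+A\lambda R(\delta y)\big]f_\gamma.
\]
Apply (i), (ii), \eqref{eq:tail} and \eqref{eq:remainder} with $j=2p+1$. We get
\[
\epsilon\ge\|v_1-v+S\|/C-o(\|v_1-v\|)-C|\kappa|\delta^{2p+1}.
\]
The polynomials $v_1-v$ and $S$ have no monomial in common, so $\|v_1-v+S\|=\max\{\|v_1-v\|,\|S\|\}$. Hence $\epsilon\ge|\kappa|\delta^{2p}/C$ eventually, again a contradiction.
\end{proof}

The next lemma reduces (B1) and (B2) to deterministic bounds. Its first part combines Le Cam's two-point method with the argument of Zhu (2021, Corollary 1). Let $d_J(\theta,\theta')=\|E_\theta T_i-E_{\theta'}T_i\|_2$.

\begin{lem}\label{lem:reduce}
(1) Suppose that $\theta_n,\tilde\theta_n\in\Theta$, $\mu_1(\theta_n)<0<\mu_1(\tilde\theta_n)$ and $n\chi^2(P_{\tilde\theta_n},P_{\theta_n})\to0$. Then every valid set satisfies \eqref{eq:uninformative}, and no estimator of $\sign(\mu_1)$ is consistent along both sequences.

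(2) Suppose that $M_T<\infty$ and $n^{-1/2}=O(r_n)$. Suppose also that, for each fixed $B$, $|\mu_1(\theta')-\beta(\theta')|=O(r_n)$ uniformly over $\theta\in\Theta_*$ and $\theta'\in\Theta$ with $d_J(\theta,\theta')\le Bn^{-1/2}$. Then (B2) holds for $CS_J$.
\end{lem}

\begin{proof}
(1) The squared total variation distance between the two laws of $W_n$ is at most $(1+\chi^2)^n-1\to0$. This rules out a consistent estimator. It also gives $\liminf P_{\theta_n}(1\in CS)=\liminf P_{\tilde\theta_n}(1\in CS)\ge1-\alpha$. Since $\liminf P_{\theta_n}(-1\in CS)\ge1-\alpha$, a union bound yields \eqref{eq:uninformative}.

(2) Let $\theta\in\Theta_*$ and fix $B_0$. With probability at least $1-M_T/B_0^2$, we have $\|\bar T-E_\theta T_i\|_2\le B_0n^{-1/2}$. On this event, each $\theta'$ in \eqref{eq:CS} has $d_J(\theta,\theta')\le(B_0+\sqrt{M_T/\alpha})n^{-1/2}$. So $\hat\beta$ and $\beta(\theta')$ are within $O(n^{-1/2})$ of $\beta(\theta)$, and $\mu_1(\theta')$ is within $O(r_n)$ of $\beta(\theta)$. If $|\beta(\theta)|\gg r_n$, all these numbers have the same sign for large $n$. Finally let $B_0\to\infty$.
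\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:phase}}]
Assumption \ref{as:rates} gives $n^{-1/2}\ll r_n\ll\eta$. If $|\beta_n|\ll r_n$, Theorem \ref{thm:key} applies for large $n$ and gives
\[
n\chi^2\le Cn\eta^2(|\beta_n|/\eta)^{4p}=C(|\beta_n|/r_n)^{4p}\to0.
\]
So (B1) follows from Lemma \ref{lem:reduce}(1).

For (B2), let $\theta\in\Theta_p(0)$ and $\theta'\in\Theta_p(\eta)$ satisfy $d_{2p}(\theta,\theta')\le\epsilon:=Bn^{-1/2}$. Primes mark the components of $\theta'$. We have $F_\iv=F_\co\in\Ecal_p$ and $F_\iv'=(1-\kappa)F_\co'+\kappa F_\df'$ with $\kappa=-c'/\Delta\to0$. By \eqref{eq:cells}, $\|F_\iv'-F_\iv\|_*\le C\epsilon$. The mean is Lipschitz in $\gamma$, so Lemma \ref{lem:inverse} gives
\begin{equation}\label{eq:codf}
c'\,|m(F_\df')-m(F_\co')|^{2p}\le C\epsilon.
\end{equation}
The same holds for $G$. By \eqref{eq:bias},
\begin{equation}\label{eq:biasbound}
|\mu_1(\theta')-\beta(\theta')|\le C(c')^{1-1/(2p)}\epsilon^{1/(2p)}.
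\end{equation}
Since $c'\le\eta$, this is $O(r_n)$, and Lemma \ref{lem:reduce}(2) applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:few}}]
If $|\beta_n|\ll\eta$, Theorem \ref{thm:key} gives a pair with $\chi^2=0$, so (B1) holds. The means in $\Ecal_p$ are bounded, so \eqref{eq:bias} gives $|\mu_1-\beta|\le C\eta$ on $\Theta_p(\eta)$. Lemma \ref{lem:reduce}(2) then gives (B2).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gap}}]
Let $|\beta_n|$ be of smaller order than the stated minimum. Apply Theorem \ref{thm:key} with $\eta'=\min\{\eta,|\beta_n|/s\}$ in place of $\eta$. This is allowed for large $n$, because $|\beta_n|/\eta'=\max\{|\beta_n|/\eta,s\}\le\varepsilon_0$. By part (3), $\gap(\theta)\ge s$. By part (2),
\[
n\chi^2\le Cn\beta_n^2\max\{|\beta_n|/\eta,s\}^{4p-2}\to0.
\]
This proves (B1).

For (B2), take $\theta$, $\theta'$ and $\epsilon$ as in the proof of Theorem \ref{thm:phase}, with $\gap(\theta)\ge s$. Suppose that $|m(F_\at)-m(F_\co)|\ge s$; the argument for $G$ is the same, with $1-k_1$ in place of $k_2$. Apply Lemma \ref{lem:inverse} to the second line of \eqref{eq:cells}, with $\kappa=c'/k_2$. This gives $c'|m(F_\df')-m(F_\at')|^{2p}\le C\epsilon$. Comparing means in that line and in $F_\iv$ gives
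\begin{align*}
s&\le|m(F_\at)-m(F_\df')|+|m(F_\co)-m(F_\df')|\\
&\le|m(F_\at')-m(F_\df')|+(b'/\Delta)\,|m(F_\co')-m(F_\df')|+C\epsilon.
\end{align*}
Raise this to the power $2p$, multiply by $c'$ and use \eqref{eq:codf}. For large $n$ we obtain $c's^{2p}\le C\epsilon$. So $c'\le\min\{\eta,C\epsilon s^{-2p}\}$. Substitute this into \eqref{eq:biasbound} and apply Lemma \ref{lem:reduce}(2).
\end{proof}

\subsection{Proofs of Theorems \ref{thm:universal}, \ref{thm:ev} and \ref{thm:est}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:universal}}]
Write $\beta=\beta_n$, $a=k_2-\eta$, $b=\Delta+\eta$ and $\delta=3b|\beta|/\eta$. In both parts $|\beta|\ll\eta$, so $\delta\to0$. All untreated laws are set to $f_{-\beta}$. Let $\|\phi\|_{(s)}^2=\int\phi^2/f_s$. Taylor's formula with integral remainder and Minkowski's inequality give, uniformly in $s$,
\begin{equation}\label{eq:taylor}
\|f_t-f_0-t\dot f_0\|_{(s)}\le Ct^2,\qquad\|f_t-f_{-t}-2t\dot f_0\|_{(s)}\le C|t|^3,
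\end{equation}
where $\dot f_0$ is the derivative in $t$ at zero.

(1) Let $\theta$ have $c=0$, $F_\at=f_\delta$ and $F_\co=F_\df=f_0$. Let $\tilde\theta$ have $c=\eta$, $F_\at=F_\df=f_\delta$ and $F_\co=f_{\eta\delta/b}$. Both have IV estimand $\beta$, and $\mu_1(\tilde\theta)=2|\beta|$. Only the first line of \eqref{eq:cells} differs, by $\phi=\Delta f_0+\eta f_\delta-bf_{\eta\delta/b}$. The constant and linear terms in the expansion of $\phi$ cancel, so $\|\phi\|_{(0)}\le C\eta\delta^2$ by \eqref{eq:taylor}. The density under $\theta$ in that line is at least $\Delta f_0$. Thus $n\chi^2\le Cn\beta^4/\eta^2\to0$, and Lemma \ref{lem:reduce}(1) applies.

(2) Let $\theta_\pm$ have $c=\eta$, $F_\df=f_{\pm\delta}$, $F_\co=f_{\pm\eta\delta/b}$ and $F_\at=f_{\mp\eta\delta/a}$. Both have IV estimand $\beta$, with $\mu_1(\theta_+)=2|\beta|$ and $\mu_1(\theta_-)=-4|\beta|$. Each of the first two lines of \eqref{eq:cells} has the form $w_1f_{\pm t_1}+w_2f_{\pm t_2}$, where
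\[
w_1t_1+w_2t_2=0,\qquad w_1|t_1|^3+w_2|t_2|^3\le C\eta\delta^3.
\]
Under $\theta_-$ both densities are at least $af_{\eta\delta/a}$, and $a$ is bounded away from zero. By \eqref{eq:taylor}, $n\chi^2(P_{\theta_+},P_{\theta_-})\le Cn\eta^2\delta^6\le Cn\beta^6/\eta^4\to0$. Lemma \ref{lem:reduce}(1) applies again.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ev}}]
If $F$ and $F'$ both have variance $v$, then $\Var((1-w)F+wF')=v+w(1-w)(m(F)-m(F'))^2$ for every real $w$. Using $w=c/k_2$ and $w=-c/\Delta$, we get
\[
V_1=\frac{ac}{k_2^2}\big(m(F_\at)-m(F_\df)\big)^2+\frac{bc}{\Delta^2}\big(m(F_\co)-m(F_\df)\big)^2.
\]
So $V_1\ge0$, with equality if $c=0$, and $(c/\Delta)|m(F_\co)-m(F_\df)|\le\sqrt{cV_1/b}$. The same argument applies to $V_0$. Since $c/b\le\eta/(\Delta+\eta)$, \eqref{eq:ev} follows from \eqref{eq:bias}.

For small $v$ and $t_0$, the path $N(t,v)$ satisfies the restrictions of $\Theta_{\rm ev}(\eta)$. So Theorem \ref{thm:universal} gives (B1). Under two-sided non-compliance, $V_0$ and $V_1$ are Lipschitz functions of $E_\theta T_i$ with $J=2$. If $\theta$ has $c=0$ and $d_2(\theta,\theta')\le Bn^{-1/2}$, then $V_0(\theta')$ and $V_1(\theta')$ are $O(n^{-1/2})$. Now \eqref{eq:ev} and Lemma \ref{lem:reduce}(2) give (B2).
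\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:est}}]
Take $J=3$. Let $\hat\theta$ minimize $\|\bar T-E_{\theta'}T_i\|_2$ over a finite $n^{-1/2}$-net of $(\Theta_1(\eta),d_3)$, and set $\hat\mu_1=\mu_1(\hat\theta)$. Then $d_3(\hat\theta,\theta)=O_P(n^{-1/2})$ uniformly. Since $n^{-1/2}\ll\eta^{2/3}n^{-1/6}$, it suffices to show that $d_3(\theta,\theta')\le\epsilon$ implies
\[
e:=|m(F_\co)-m(F_\co')|\le C\big(\epsilon+\eta^{2/3}\epsilon^{1/3}\big).
\]
The same proof then applies to $G$.

We compare moments by means of test polynomials, in the manner of Wu and Yang (2020). Let $x,z,x',z'$ be the means of $F_\co,F_\df,F_\co',F_\df'$. In both families, the $j$-th moment is a monic polynomial of degree $j$ in the mean. Comparing $F_\iv$ with $F_\iv'$ therefore gives
\[
|bQ(x)-cQ(z)-b'Q(x')+c'Q(z')|\le C\epsilon
\]
for all polynomials $Q$ of degree at most three with bounded coefficients.

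The choice $Q(t)=t$ yields $\Delta e\le c|z-x|+c'|z'-x'|+C\epsilon$. So either $e\le3C\epsilon/\Delta$ and we are done, or by symmetry we may assume $c\ell\ge\Delta e/3$, where $\ell=|z-x|$. Then $\ell\ge\Delta e/(3\eta)\ge2e$ for large $n$. There are two cases.
\begin{itemize}
\item If $|x-z'|\ge\ell/2$, take $Q(t)=(t-x')(t-z)(t-z')$. This gives $be\ell^2/2\le C\epsilon$.
\item Otherwise $|z-z'|\ge\ell/2$, and also $|z-x'|\ge\ell-e\ge\ell/2$. Take $Q(t)=(t-x)(t-x')(t-z')$. This gives $c\ell^3/4\le C\epsilon$.
\end{itemize}
In both cases $e\ell^2\le C\epsilon$. Since $\ell\ge\Delta e/(3\eta)$, we conclude that $e^3\le C\eta^2\epsilon$.
\end{proof}

\end{document}
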